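\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Sy}{\mathbb S}
\newcommand{\B}{\mathbb B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diam}{\operatorname{diam}}

\title{Generalized Hessians and Exact Uniform Risk\\ for $C^{1,1}$ Density Estimation}
\author{Claude}
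\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that Clarke's generalized Hessian $\partial^2f$ determines the exact cost of estimating a density $f$ with Lipschitz gradient in the uniform norm on $\R^d$. For every such $f$, the minimax risk over shrinking graph neighborhoods of $f$, divided by $(\log n/n)^{2/(d+4)}$, tends to
$\sup_x\{2df(x)/(d+4)\}^{2/(d+4)}\Phi(\partial^2f(x))$,
where $\Phi$ is the value of an optimal recovery problem. This constant is positive if and only if $\partial^2f(x)$ has nonempty interior at some point where $f(x)>0$. One estimator has risk of smaller order at all the remaining densities. A plug-in estimator, built from convex hulls of pilot Hessians, attains the constant in the limit as its resolution parameter tends to zero. In dimension one, no single estimator attains it at every density. For an ordinary kernel estimator with a Lipschitz, sufficiently decaying kernel and bandwidth $(\log n/n)^{1/(d+4)}$, we give a generalized-Hessian formula for the limiting risk and characterize the kernels for which it holds at every $f$. Nonnegative radial kernels qualify; the product Epanechnikov kernel does not when $d\ge2$.
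\end{abstract}

\noindent\textbf{Keywords:} Density estimation, generalized Hessian, $C^{1,1}$ smoothness, uniform norm, exact minimax constant

\noindent\textbf{MSC 2020:} Primary 62G07, 62G20; secondary 62C20, 49J52.

\section{Introduction}

Suppose that $X_1,\ldots,X_n$ are drawn independently from a density $f$ on $\R^d$, $d\ge1$, whose gradient is Lipschitz. Such a density has two kinds of second derivative. The weak Hessian $D^2f$ is a matrix defined almost everywhere. The generalized Hessian $\partial^2f(x)$ is a compact convex set of matrices defined at every point \cite{Clarke,HSN}.

Kabgani and Lotfian \cite{KL} showed that a square-integrable weak Hessian supplies the classical constant in the mean integrated squared error of a kernel estimator. In dimension one they also bounded the pointwise bias in terms of $\partial^2f$. They noted that this bound is not an exact expansion, and that no single element of $\partial^2f(x)$ need represent the curvature across the kernel window. This leaves two questions. Does the generalized Hessian measure any statistical quantity exactly? Does a kink in the curvature make estimation harder? We answer both for uniform loss. Throughout,
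\[
h=h_n:=\Bigl(\frac{\log n}{n}\Bigr)^{1/(d+4)},\qquad \kappa:=\Bigl(\frac{2d}{d+4}\Bigr)^{1/2},
\]
so that $h^2$ is the usual uniform rate for second-order smoothness.

Exact results for uniform loss come from two lines of work. The random part of a kernel estimator obeys a law of the logarithm \cite{Stute,GG}, which can be combined with a Taylor expansion when the curvature is continuous. Exact minimax constants were found by Korostelev \cite{Kor} in regression, by Donoho \cite{DonSup} in white noise, and by Korostelev and Nussbaum \cite{KN} for univariate densities. Bertin \cite{Bertin} treated multivariate white noise with smoothness indices at most one. These minimax constants describe the worst case over a H\"older ball. Our objective is a constant attached to each individual density, in every dimension.

The first contribution identifies this constant. For a nonempty compact convex set $\cC$ of symmetric matrices, put
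\begin{equation}\label{eq:Phi}
\Phi(\cC):=\sup\Bigl\{\frac{u(0)-v(0)}2:\ u,v\in C^{1,1}(\R^d),\ D^2u,D^2v\in\cC\text{ a.e.},\ \|u-v\|_2\le2\Bigr\},
\end{equation}
and define
\begin{equation}\label{eq:Lambda}
\Lambda(f):=\sup_{x\in\R^d}\{\kappa^2f(x)\}^{2/(d+4)}\,\Phi\bigl(\partial^2f(x)\bigr).
\end{equation}
Let $\cN_\delta(f)$ consist of the densities $g$ that are uniformly within $\delta$ of $f$ and for which the graph of $\partial^2g$ lies within $\delta$ of the graph of $\partial^2f$. We prove that
\[
h^{-2}\inf_{T_n}\sup_{g\in\cN_\delta(f)}\E_g\|T_n-g\|_\infty\longrightarrow\Lambda(f)
\]
as $n\to\infty$ and then $\delta\downarrow0$. The infimum is over all estimators.

The second contribution is a geometric dichotomy. The constant vanishes exactly when $\partial^2f(x)$ has empty interior wherever $f(x)>0$. On the line, every curvature jump inside $\{f>0\}$ therefore has a price. In higher dimensions, a piecewise $C^2$ density can have $\Lambda(f)>0$ only if more than $d(d+1)/2$ pieces meet at one point.

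In summary, we prove the following for densities with Lipschitz gradient.
\begin{itemize}
\item The local minimax constant is $\Lambda(f)$. A data-driven plug-in estimator attains it as its resolution $r$ tends to zero (Theorem~\ref{thm:main}).
\item One estimator, with no tuning parameter, has risk $o(h^2)$ at every density with $\Lambda(f)=0$ (Theorem~\ref{thm:thin}). For $d=1$, no single estimator attains $\Lambda(f)$ locally at every $f$ (Proposition~\ref{prop:noadapt}).
\item The risk of a fixed kernel at bandwidth $h$ is given by an explicit generalized-Hessian formula at every $f$ if and only if the kernel satisfies a positivity condition (Theorem~\ref{thm:kde}).
\end{itemize}

Several tools are borrowed. The passage from optimal recovery to affine estimators is due to Donoho \cite{DonSup,DonRec}, and lower bounds from many independent bumps go back to \cite{Kor}. Describing generalized derivatives through mollifiers is standard in nonsmooth analysis \cite{ENW}. Section~\ref{sec:adapt} uses pairwise estimators for unions of convex sets \cite{CL,JN} and Lepski's method \cite{Lepski}; see \cite{GL} for a related form of structural adaptation. These tools are linked here by two facts. Convex hulls of local Hessians can be estimated. Conversely, a logarithmic cutoff can insert near $x$ any local shape whose Hessian lies in $\partial^2f(x)$.

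Section~\ref{sec:prelim} collects preliminaries, and Section~\ref{sec:kde} treats kernel estimators. Section~\ref{sec:rec} studies $\Phi$. Sections~\ref{sec:lower} and~\ref{sec:plugin} prove the minimax lower and upper bounds. Section~\ref{sec:adapt} concerns adaptation, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:disc} discusses the scope of the results.

\section{Preliminaries}\label{sec:prelim}

Let $\Sy$ be the space of symmetric $d\times d$ matrices with the operator norm, and let $\B$ be its closed unit ball. Interiors of sets of matrices are taken in $\Sy$. Open Euclidean balls are written $B(x,R)$, with $B_R=B(0,R)$. The open $\eps$-neighborhood of $V\subset\R^d$ is $V^\eps$. The Fourier transform is $\cF$, normalized as a characteristic function. The constant $C$ may change between occurrences.

\subsection{Kernel assumptions}

For a function $K$ on $\R^d$, set
\[
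\widehat f_K(x):=\frac1{nh^d}\sum_{i=1}^nK\Bigl(\frac{X_i-x}{h}\Bigr),
\qquad Z_K(x):=h^{-2}\{\widehat f_K(x)-\E\widehat f_K(x)\}.
\]
A constant scalar or matrix factor in the bandwidth can be absorbed into $K$.

\begin{assumption}[\textbf{Kernel conditions}]\label{ass:K}\leavevmode
\begin{enumerate}[label=(K\arabic*)]
\item $K$ is Lipschitz, and $|K(y)|+|\nabla K(y)|\le C(1+|y|)^{-d-3}$ almost everywhere.
\item $\int K=1$ and $\int yK(y)\,dy=0$.
\end{enumerate}
Signed kernels are allowed. We write $M=\int yy^\top K(y)\,dy$.
\end{assumption}

\subsection{Generalized Hessians and graph neighborhoods}

For $f\in C^{1,1}(\R^d)$, let $L_f$ be the Lipschitz constant of $\nabla f$. Let $\cD$ be the set of probability densities in $C^{1,1}(\R^d)$, and put $\cD_L=\{f\in\cD:L_f\le L\}$. Taylor's formula and equivalence of norms on affine functions give
\begin{equation}\label{eq:jet}
|u(0)|+|\nabla u(0)|\le C_d\bigl(L+\|u\|_{L^1(B_1)}\bigr)\qquad\text{if }\|D^2u\|\le L\text{ on }B_1 .
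\end{equation}
Hence the members of $\cD_L$ are uniformly bounded and uniformly Lipschitz, and each tends to zero at infinity.

The set $\partial^2f(x)$ is the convex hull of all limits of $D^2f(x_j)$, where $x_j\to x$ through points at which $\nabla f$ is differentiable. It is nonempty and compact. It is also upper semicontinuous: for each $\eps>0$, we have $\partial^2f(y)\subset\partial^2f(x)+\eps\B$ for all $y$ near $x$ \cite{Clarke,HSN}.

\begin{lemma}[\textbf{Hessian hulls}]\label{lem:hull}
For $f\in C^{1,1}(\R^d)$ and a nonempty open set $V$, let $H_f(V)$ be the closure of
\[
\Bigl\{\int\varphi\,D^2f:\ \varphi\in C_c^\infty(V),\ \varphi\ge0,\ \int\varphi=1\Bigr\}.
\]
Then $H_f(V)$ is the smallest closed convex set containing $D^2f(x)$ for almost every $x\in V$. It is also the closed convex hull of $\bigcup_{x\in V}\partial^2f(x)$.
\end{lemma}
\begin{proof}
The set $H_f(V)$ is convex, and it lies in every closed convex set that contains $D^2f$ almost everywhere on $V$. If $\nabla f$ is differentiable at $y\in V$, integration by parts shows that $D^2f(y)$ is the limit of its mollified values. Thus $H_f(V)$ contains $\partial^2f(x)$ for all $x\in V$. Finally, $D^2f(x)\in\partial^2f(x)$ almost everywhere.
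\end{proof}

\begin{definition}[\textbf{Graph neighborhoods and local risk}]
For $f\in\cD$, let $\cN_\delta(f)$ be the set of $g\in\cD$ such that $\|g-f\|_\infty\le\delta$ and
\[
\partial^2g(x)\subset\bigcup_{|y-x|\le\delta}\partial^2f(y)+\delta\B\qquad\text{for every }x .
\]
The local risk of a sequence of estimators $T=(T_n)$ is
\[
\cR(T,f):=\lim_{\delta\downarrow0}\limsup_{n\to\infty}\sup_{g\in\cN_\delta(f)}h^{-2}\E_g\|T_n-g\|_\infty .
\]
\end{definition}

Note that $f\in\cN_\delta(f)\subset\cD_{L_f+\delta}$. If $D^2f$ is uniformly continuous, these neighborhoods are equivalent to balls in $W^{2,\infty}$. If $D^2f$ jumps, a small norm ball excludes even the small translates of $f$ across the jump, and so reveals its exact location. Graph neighborhoods contain these translates.

\subsection{Two probabilistic estimates}

The first estimate is a version of the upper half of the law of the logarithm, uniform in the density.

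\begin{lemma}[\textbf{Uniform stochastic error}]\label{lem:noise}
Let $K$ satisfy (K1), and put $\kappa_0=\sqrt{2d+8}$. The following hold uniformly over $g\in\cD_L$.
\begin{enumerate}[label=(\alph*)]
\item $\E_g\sup_x\bigl(|Z_K(x)|-\kappa\|K\|_2\sqrt{g(x)}\bigr)_+\to0$.
\item For each $\eps>0$ and all large $n$, with probability at least $1-n^{-2}$ we have $|Z_K(x)|\le\kappa_0\|K\|_2\sqrt{g(x)}+\eps$ for all $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $|k(y)|\le C(1+|y|)^{-d-3}$, and put $v=\int k(y)^2g(x+hy)\,dy$. Since $nh^{d+4}=\log n$, the variable $Z_k(x)$ is a sum of independent centered terms bounded by $Ch^2/\log n$, with total variance at most $v/\log n$. For bounded $s$, therefore,
\[
\E\cosh\{sZ_k(x)\log n\}\le\exp\{(1+o(1))s^2v\log n/2\}.
\]
Fix $a,\eps>0$ and take $s=a/\sqrt{v+\eps^2}$. Apply Markov's inequality to $\cosh-1$ and use $e^y-1\le ye^y$. Uniformly in $k$, $x$ and $g$, this gives
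\begin{equation}\label{eq:tail}
\Pr\bigl(|Z_k(x)|>a\sqrt{v+\eps^2}\bigr)\le v\,n^{-a^2/2+o(1)} .
\end{equation}
The factor $v$ permits a union bound over an infinite lattice. Indeed, for $\eta\le h$, the decay of $k$ and $\int g=1$ show that the sum of $v$ over $x\in\eta\mathbb Z^d$ is at most $C\eta^{-d}$, even if $k$ depends on $x$. For $G_1=(h/\log n)\mathbb Z^d$ this bound is $n^{\kappa^2/2+o(1)}$. For $G_2=n^{-1}G_1$ it is $O(n^{d+1})$.

When $k=K$, we have $v=\|K\|_2^2g(x)+O(h)$. Also, $Z_K$ has Lipschitz constant $O(h^{-d-3})$, so it changes by $o(1)$ between any point and the nearest point of $G_2$. Summing \eqref{eq:tail} over $G_2$ with $a=\kappa_0$ proves (b), after renaming $\eps$.

For (a), first sum \eqref{eq:tail} over $G_1$ with $a=\kappa+\eps$. For $x\in G_2$ with nearest point $x'\in G_1$, we have $Z_K(x)-Z_K(x')=Z_k(x)$, where $k=K-K(\cdot+(x-x')/h)$. Here $v=o(1)$. Sum \eqref{eq:tail} for these increments with $a=\kappa_0$. It follows that the supremum in (a) is at most $C\eps$ with probability tending to one. By (b), it is bounded by a constant outside an event of probability $n^{-2}$, and it is always $O(n)$. This proves (a).
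\end{proof}

\begin{lemma}[\textbf{Change of intensity}]\label{lem:tilt}
Let $P_0$ and $P_1$ be the laws of Poisson processes with finite intensities $\lambda$ and $(1+z)\lambda$, depending on $n$. Suppose that $\|z\|_\infty\to0$ and $\int z^2d\lambda\le t\log n$ for a fixed $t$. If $P_0(E)\ge1/2$, then $P_1(E)\ge n^{-t/2-o(1)}$.
\end{lemma}
\begin{proof}
Under $P_0$, the variable $\log(dP_1/dP_0)$ has mean $\int\{\log(1+z)-z\}\,d\lambda\ge-(t/2+o(1))\log n$. Its variance is $\int\log^2(1+z)\,d\lambda=O(\log n)$. By Chebyshev's inequality, $dP_1/dP_0\ge n^{-t/2-o(1)}$ with $P_0$-probability at least $3/4$. Integrate over the intersection of this event with $E$.
\end{proof}

A Poisson process with intensity $ng$, conditioned to have $n$ points, is a sample from $g$. The conditioning event has probability at least $1/(3\sqrt n)$. Upper bounds on probabilities thus pass from the Poisson model to the sample at the cost of a factor $3\sqrt n$.

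\section{Exact Uniform Risk of Kernel Estimators}\label{sec:kde}

The natural candidate for the limiting risk is
\[
\Gamma(K,f):=\sup_{x\in\R^d}\ \max_{A\in\partial^2f(x)}\Bigl\{\tfrac12|\tr(MA)|+\kappa\|K\|_2\sqrt{f(x)}\Bigr\}.
\]
Whether it is correct depends on more than the second moments of $K$.

\begin{definition}[\textbf{Averaging kernel}]
A kernel satisfying Assumption~\ref{ass:K} is \emph{averaging} if there is a probability measure $\nu$ such that
\begin{equation}\label{eq:avg}
\int Ku-u(0)=\frac12\int\tr(MD^2u)\,d\nu\qquad\text{for all }u\in C_c^\infty(\R^d).
\end{equation}
Equivalently, $1-\cF K(\omega)=\frac12\omega^\top M\omega\,\cF\nu(\omega)$.
\end{definition}

This condition is related to that defining Jensen measures in potential theory \cite{CR}.

\begin{theorem}[\textbf{Generalized-Hessian risk formula}]\label{thm:kde}
Let $K$ satisfy Assumption~\ref{ass:K}.
\begin{enumerate}[label=(\alph*)]
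\item For every $f\in\cD$, $\liminf_n h^{-2}\E_f\|\widehat f_K-f\|_\infty\ge\Gamma(K,f)$.
\item We have $h^{-2}\E_f\|\widehat f_K-f\|_\infty\to\Gamma(K,f)$ for every $f\in\cD$ if and only if $K$ is averaging.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $b_h=h^{-2}(\E\widehat f_K-f)$ and $b=\frac12\tr(MD^2f)$.

\emph{Step 1: Lower bound.} As in \cite{KL}, the integral Taylor formula gives
\[
b_h=\int K(y)\int_0^1(1-t)\,y^\top D^2f(\cdot+thy)\,y\,dt\,dy\qquad\text{a.e.}
\]
Continuity of translations then yields $b_h\to b$ in $L^1_{\rm loc}$.

Fix $x_0$ and $A\in\partial^2f(x_0)$. Choose $s\in\{-1,1\}$ with $\beta:=\frac s2\tr(MA)\ge0$. Let $V$ be a ball about $x_0$, and let $\eps>0$. By Lemma~\ref{lem:hull}, the set $\{x\in V:sb(x)>\beta-\eps\}$ has positive measure. Hence the measure of $E_n=\{x\in V:sb_h(x)>\beta-2\eps\}$ is bounded below for large $n$. If $f(x_0)=0$, the required bound follows because the normalized risk is at least $\|b_h\|_\infty$.

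Otherwise take $0<p<f(x_0)$, and choose $V$ so that $f>p$ on its closure. Write $K=K_1+K_2$, where both parts satisfy (K1), $K_1$ is supported in some $B_R$, and $\|K_2\|_2\le\eps$. Lemma~\ref{lem:noise} gives $\|Z_{K_2}\|_\infty\le C\eps$ with probability tending to one. Choose $m\ge ch^{-d}$ points $x_j\in E_n$, with $c>0$ fixed, such that the balls $B(x_j,Rh)$ are disjoint. In the Poisson model, the variables $Z_{K_1}(x_j)$ are independent.

Let $0<a<\kappa\sqrt p\,\|K_1\|_2$, and consider on the $j$th ball the intensity
\[
\lambda=n\bigl\{f+sah^2\|K_1\|_2^{-2}K_1((\cdot-x_j)/h)\bigr\}.
\]
Under $\lambda$, the statistic $sZ_{K_1}(x_j)$, still centered under $f$, has mean $a$ and variance $O(1/\log n)$. Also, $nf=(1+z)\lambda$ with $\|z\|_\infty=O(h^2)$ and
\[
\int z^2d\lambda\le(1+o(1))\frac{a^2\log n}{p\|K_1\|_2^2}.
\]
By Lemma~\ref{lem:tilt}, under intensity $nf$ the event $sZ_{K_1}(x_j)>a-\eps$ has probability at least $n^{-\gamma}$, for some $\gamma<\kappa^2/2$. Since $h^{-d}=n^{\kappa^2/2-o(1)}$, the probability that none of these events occurs in the sample is at most $3\sqrt n\exp(-mn^{-\gamma})\to0$. The normalized error thus exceeds $\beta+a-C\eps$ with probability tending to one. Letting the parameters approach their limits proves (a).

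\emph{Step 2: Sufficiency.} If $K$ is averaging, integration against test functions gives $b_h=\int b(\cdot+hy)\,\nu(dy)$ almost everywhere. As $b_h$ is continuous, for each $\eta>0$ we have, uniformly in $x$,
\[
|b_h(x)|\le\sup_{|y-x|\le\eta}\ \max_{A\in\partial^2f(y)}\tfrac12|\tr(MA)|+o(1).
\]
Lemma~\ref{lem:noise}(a) and uniform continuity of $\sqrt f$ give the matching upper bound.

\emph{Step 3: Necessity.} Suppose that
\[
\Delta(u):=\Bigl|\int Ku-u(0)\Bigr|-\tfrac12\|\tr(MD^2u)\|_\infty\le0\qquad\text{for all }u\in C_c^\infty .
\]
The Hahn--Banach and Riesz theorems then give \eqref{eq:avg} with a signed measure $\nu$ of total variation at most one. Here $M\ne0$, because $\cF K\not\equiv1$. Let $\omega\to0$ along a ray on which $\omega^\top M\omega\ne0$. The Fourier form of \eqref{eq:avg} gives $\cF\nu(0)=1$, so $\nu$ is a probability measure.

Thus, if $K$ is not averaging, some $u$ has $\Delta(u)>0$. Multiplying $u$ by a constant makes $\Delta(u)$ as large as we wish. Fix a density $f_0\in C_c^\infty$ that is positive on $\overline{B_1}$. Put $x_k=2^{-k}e_1$ and $t_k=h_{n_k}\le9^{-k}$, and define
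\[
f=c\Bigl\{f_0+\sum_{k\ge1}t_k^2u\bigl((\cdot-x_k)/t_k\bigr)\Bigr\},
\]
where $c$ normalizes the integral. Take the $n_k$ so large that the $k$th summand is supported in $B(x_k,2^{-k-3})$ and is bounded in absolute value by $f_0/2$. The supports are then disjoint, $f\in\cD$, and $c\in[1/2,2]$.

At $n=n_k$, the $k$th summand contributes $c\{\int Ku-u(0)\}$ to $b_h(x_k)$. The other summands contribute $O(8^kt_k)\to0$, by (K1). The contribution of $f_0$ and the term $\kappa\|K\|_2\sqrt f$ are bounded independently of $u$. Hence
\[
\limsup_n h^{-2}\E_f\|\widehat f_K-f\|_\infty-\Gamma(K,f)\ge\Delta(u)/2-C,
\]
with $C$ independent of $u$. The right side is positive for large $\Delta(u)$.
\end{proof}

\begin{proposition}[\textbf{Which kernels are averaging}]\label{prop:kernels}
Under Assumption~\ref{ass:K}, every nonnegative kernel on the line is averaging. So is every nonnegative radial kernel on $\R^d$, and every invertible linear image of one. For $d\ge2$, the product Epanechnikov and product biweight kernels are not averaging.
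\end{proposition}
\begin{proof}
On the line, the integral Taylor formula gives \eqref{eq:avg} directly. In $\R^d$, the mean of $u$ over the sphere of radius $t$, minus $u(0)$, equals $\int G_t\tr(D^2u)$. Here $G_t\ge0$ is the Green function of $B_t$ with pole at zero, and $\int G_t=t^2/(2d)$. Mixing over $t$ proves the radial case. Property \eqref{eq:avg} is preserved by invertible linear changes of variable.

For a product of copies of an even kernel with moments $\mu_2>0$ and $\mu_4$,
\[
\cF K(\omega)=1-\tfrac12\mu_2|\omega|^2+P(\omega)+o(|\omega|^4),\qquad
24P(\omega)=3\mu_2^2|\omega|^4+(\mu_4-3\mu_2^2)\sum_i\omega_i^4 .
\]
If $K$ is averaging, then $1-\cF\nu(\omega)=O(|\omega|^2)$, so $\nu$ has finite second moments. It follows that $P(\omega)/|\omega|^2$ is a quadratic form. Evaluating the resulting polynomial identity at $(1,\sqrt{-1},0,\ldots,0)$ gives $\mu_4=3\mu_2^2$. But $\mu_4/\mu_2^2$ equals $15/7$ for the Epanechnikov kernel and $7/3$ for the biweight kernel.
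\end{proof}

\begin{corollary}[\textbf{Kernel optimality under uniform loss}]
Let $K\ge0$ satisfy Assumption~\ref{ass:K}, and let $K_E$ be the density proportional to $(d+4-y^\top M^{-1}y)_+$. For every $f\in\cD$,
\[
\lim_n h^{-2}\E_f\|\widehat f_{K_E}-f\|_\infty\le\liminf_n h^{-2}\E_f\|\widehat f_K-f\|_\infty .
\]
\end{corollary}
\begin{proof}
The kernel $K_E$ is averaging. By the classical Epanechnikov calculation, it has the smallest $L^2$ norm among densities with second moment matrix $M$. Apply Theorem~\ref{thm:kde}.
\end{proof}

\section{Optimal Recovery under a Hessian Constraint}\label{sec:rec}

Let $\cC\subset\Sy$ be nonempty, compact and convex. Write $U(\cC,R)$ for the set of $u\in C^{1,1}(B_R)$ with $D^2u\in\cC$ almost everywhere; $R=\infty$ is allowed. By \eqref{eq:jet}, $\Phi(\cC)$ is finite. The map $u\mapsto t^2u(\cdot/t)$ preserves $U(\cC,\infty)$. Replacing the bound $2$ in \eqref{eq:Phi} by $2\sigma$ therefore changes the supremum to $\sigma^{4/(d+4)}\Phi(\cC)$.

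\begin{proposition}[\textbf{Properties of the recovery constant}]\label{prop:Phi}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For $\sigma>0$, let $m_R$ be the supremum of $\{u(0)-v(0)\}/2$ over $u,v\in U(\cC+R^{-1}\B,R)$ with $\|u-v\|_{L^2(B_R)}\le2\sigma$. Then $m_R\downarrow\sigma^{4/(d+4)}\Phi(\cC)$ as $R\to\infty$. In particular, $\Phi(\cC+\eps\B)\downarrow\Phi(\cC)$ as $\eps\downarrow0$.
\item $\Phi(\cC)>0$ if and only if $\cC$ has nonempty interior.
\item For $d=1$, $\Phi([a-\ell,a+\ell])=c_F\ell^{1/5}$, where
\[
c_F:=\sup\{w(0):|w''|\le1,\ \|w\|_2\le1\}\le\tfrac54(18/125)^{1/5}<0.8484 .
\]
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Restriction shows that $m_R$ decreases and is at least the stated limit. Take nearly extremal pairs $u_R,v_R$. Subtract a common affine function so that $v_R(0)=0$ and $\nabla v_R(0)=0$. By \eqref{eq:jet} applied to $u_R-v_R$, the values $u_R(0)$ and $\nabla u_R(0)$ are bounded. A subsequence of the pairs thus converges locally uniformly to $C^{1,1}$ functions $u,v$. Smooth averages of the Hessians converge, so $u,v\in U(\cC,\infty)$ by Lemma~\ref{lem:hull}. Fatou's lemma gives $\|u-v\|_2\le2\sigma$.

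(b) If $A$ is an interior point, take $v(x)=x^\top Ax/2$ and let $u-v$ be a small smooth bump. If the interior is empty, then $\tr(\Theta A)$ is constant on $\cC$ for some nonzero $\Theta\in\Sy$. For an admissible pair, $w=u-v$ belongs to $L^2$ and satisfies $\tr(\Theta D^2w)=0$. Hence $(\omega^\top\Theta\omega)\cF w(\omega)=0$. The zero set of this polynomial has measure zero, so $w=0$.

(c) The half-differences $(u-v)/2$ are exactly the functions with $|w''|\le\ell$, and scaling gives the formula. Integrating $w$ against the Epanechnikov kernel on $[-t,t]$ gives $c_F\le t^2/10+\{3/(5t)\}^{1/2}$. Minimize over $t$.
\end{proof}

The problem defining $c_F$ reduces to Fuller's control problem, whose solution gives $c_F\approx0.844$; see \cite{Leonov}. Our proofs use only the upper bound in (c).

\begin{lemma}[\textbf{Duality}]\label{lem:dual}
Let $W$ be a nonempty symmetric convex set of bounded continuous functions on $B_R$, and let $\sigma>0$. Suppose that $w(0)\le m$ whenever $w\in W$ and $\|w\|_{L^2(B_R)}\le\sigma$. Then some $K\in L^2(B_R)$ satisfies
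\[
\Bigl|\int Kw-w(0)\Bigr|+\sigma\|K\|_2\le m\qquad\text{for all }w\in W .
\]
\end{lemma}
\begin{proof}
In $L^2(B_R)\times\R$, separate $\{(w,w(0)):w\in W\}$ from the open convex set $\{(z,t):\|z\|_2<\sigma,\ t>m\}$. This gives $(K,a)\ne0$ with $a\ge0$ and $aw(0)-\int Kw\le am-\sigma\|K\|_2$ on $W$. Since $0\in W$, we have $a>0$. Divide by $a$ and use symmetry.
\end{proof}

Such a kernel can be made smooth. Let $\varphi\in C_c^\infty(B_t)$ be an even probability density, with $t<1$, and let $\|D^2u\|\le L$ on $B_{R+1}$. Then
\begin{equation}\label{eq:smooth}
\int(K*\varphi)u=\int K(\varphi*u),\qquad|(\varphi*u)(0)-u(0)|\le Lt^2/2,\qquad\|K*\varphi\|_2\le\|K\|_2 .
\end{equation}
Moreover, $\varphi*u$ satisfies on $B_R$ every closed convex Hessian constraint that $u$ satisfies on $B_{R+1}$.

\begin{corollary}[\textbf{Nearly optimal kernels}]\label{cor:kernel}
For every $\cC$ and all $\sigma,\eps>0$, there are $R<\infty$, $K\in C_c^\infty(B_R)$ and $c\in\R$ such that
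\[
\Bigl|\int Ku-c-u(0)\Bigr|+\sigma\|K\|_2\le\sigma^{4/(d+4)}\Phi(\cC)+\eps\qquad\text{for all }u\in U(\cC,R).
\]
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:dual} with $m=m_R$ to the half-differences of members of $U(\cC,R)$, for large $R$. The values of $\int Ku-u(0)$ on $U(\cC,R)$ then lie in an interval of length $2(m_R-\sigma\|K\|_2)$. Let $c$ be its midpoint. Smooth $K$ by \eqref{eq:smooth}, and replace $R$ by $R+1$.
\end{proof}

\section{The Local Minimax Lower Bound}\label{sec:lower}

The functions in \eqref{eq:Phi} may grow quadratically, and an ordinary cutoff would change their Hessians by a fixed amount. A cutoff that varies on a logarithmic scale produces, up to a small error, a convex combination of Hessians. This is where convexity of $\partial^2f(x)$ enters.

\begin{lemma}[\textbf{Logarithmic gluing}]\label{lem:glue}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let $A\in\cC$, let $u_+,u_-\in U(\cC,\infty)$ with $u_+-u_-\in L^2$, and let $\eps>0$. There are compactly supported $w_\pm\in C^{1,1}$ with $\int w_\pm=0$ such that
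\[
A+D^2w_\pm\in\cC+\eps\B\ \text{a.e.},\quad|w_\pm(0)-u_\pm(0)|\le\eps,\quad\|w_+-w_-\|_2\le\|u_+-u_-\|_2+\eps .
\]
\item Let $f\in\cD$, $f(x_0)>0$, $A\in\partial^2f(x_0)$ and $\delta>0$. There are $f_1\in\cN_{\delta/2}(f)$ and a ball $V$ about $x_0$, of radius less than $\delta$, on which $D^2f_1$ is a constant matrix within $\delta/2$ of $A$. If $f$ is $C^2$ away from $x_0$, then $f_1\in C^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\psi:\R\to[0,1]$ be smooth, equal to zero on $(-\infty,1/2]$ and to one on $[1,\infty)$. For $J\ge1$ and $R>0$, put $\chi(x)=\psi(J^{-1}\log(R/|x|))$. Then $\chi\in C_c^\infty(B_R)$, $\chi=1$ on $B_{Re^{-J}}$, and
\[
|x||\nabla\chi(x)|+|x|^2\|D^2\chi(x)\|\le C/J .
\]
Consequently, if $|v(x)|\le C|x|^2$ and $|\nabla v(x)|\le C|x|$ for $|x|\ge Re^{-J}$, then
\begin{equation}\label{eq:cut}
D^2(\chi v)=\chi D^2v+O(1/J)\qquad\text{a.e., uniformly in }R .
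\end{equation}

(a) Take $R=e^J$ and $w_\pm=\chi\,(u_\pm-x^\top Ax/2)$. By \eqref{eq:cut},
\[
A+D^2w_\pm=\chi D^2u_\pm+(1-\chi)A+O(1/J).
\]
For large $J$, all the requirements except $\int w_\pm=0$ hold with $\eps/2$. Now subtract $(\int w_\pm)t^{-d}\varphi(\cdot/t)$, where $\varphi\in C_c^\infty$ has integral one. The supremum, the $L^2$ norm and the Hessian of this correction tend to zero as $t\to\infty$.

(b) Take $x_0=0$, and put $q(x)=f(0)+\nabla f(0)^\top x+x^\top Ax/2$ and $F=f+\chi(q-f)$. Choose $J$ large, and then $R$ so small that $H_f(B_{2R})\subset\partial^2f(0)+J^{-1}\B$. By \eqref{eq:cut} and Lemma~\ref{lem:hull}, we have $H_F(B_{2R})\subset\partial^2f(0)+CJ^{-1}\B$. Also, $F=f$ outside $B_R$, $F=q$ near zero, and $\|F-f\|_\infty=O(R^2)$. For small $R$, the function $F$ is nonnegative and $f_1=F/\int F$ has the stated properties.
\end{proof}

\begin{theorem}[\textbf{Lower bound for all estimators}]\label{thm:lower}
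For every $f\in\cD$ and $\delta>0$,
\[
\liminf_{n\to\infty}\ \inf_{T_n}\sup_{g\in\cN_\delta(f)}h^{-2}\E_g\|T_n-g\|_\infty\ge\Lambda(f).
\]
\end{theorem}
\begin{proof}
We may assume that $\Lambda(f)>0$. Fix $x_0$ with $f(x_0)>0$ and $\Phi(\cC)>0$, where $\cC=\partial^2f(x_0)$. Take $A\in\cC$, $0<p<f(x_0)$ and $0<\sigma<\kappa\sqrt p$.

\emph{Step 1: Alternatives.} It suffices to consider small $\delta$. We may therefore assume that the density $f_1$ from Lemma~\ref{lem:glue}(b) exceeds $p$ on $V$. Apply Lemma~\ref{lem:glue}(a) to a nearly extremal pair at $L^2$ distance at most $2\sigma$. For small $\eps\le\delta/2$, the function $w=(w_+-w_-)/2$ satisfies
\[
\|w\|_2^2<\kappa^2p,\qquad w(0)\ge\sigma^{4/(d+4)}\Phi(\cC)-2\eps>0 .
\]
Let $B_R$ contain the supports of $w_\pm$. Choose $m\asymp h^{-d}$ disjoint balls $B(x_j,Rh)$ with closures in $V$. For $s\in\{+,-\}^m$, put
\[
g_s=f_1+h^2\sum_{j=1}^mw_{s_j}\bigl((\cdot-x_j)/h\bigr).
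\]
For large $n$, these functions are densities. On $V$ their Hessians lie in $\cC+\delta\B$, and near every point outside $V$ they agree with $f_1$. Hence $g_s\in\cN_\delta(f)$, by Lemma~\ref{lem:hull}. Distinct $g_s$ are at uniform distance at least $2h^2w(0)$.

\emph{Step 2: The signs cannot all be recovered.} Give $s$ the uniform prior, and consider the Poisson model. The observations in different balls are independent, and those in the $j$th ball depend only on $s_j$. The probability of recovering all the signs is thus at most $\prod_j(1-e_j)$, where $e_j$ is the Bayes error for $s_j$.

Let $\lambda$ be the average of the two possible intensities on the $j$th ball. These intensities are $(1\pm z)\lambda$, where
\[
\|z\|_\infty=O(h^2),\qquad\int z^2d\lambda\le(1+o(1))\,p^{-1}\|w\|_2^2\log n .
\]
One of the two decisions of the Bayes test has probability at least $1/2$ under $\lambda$. Apply Lemma~\ref{lem:tilt} to the hypothesis under which this decision is wrong. It gives $e_j\ge n^{-\gamma}$ for some $\gamma<\kappa^2/2$, uniformly in $j$.

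In the sampling model, every rule therefore recovers $s$ with probability at most $3\sqrt n\exp(-mn^{-\gamma})\to0$. An estimator with $\|T_n-g_s\|_\infty<h^2w(0)$ recovers $s$ by minimum distance. So the Bayes risk is at least $(1-o(1))h^2w(0)$. Let $\eps\downarrow0$, $\sigma\uparrow\kappa\sqrt p$ and $p\uparrow f(x_0)$, and take the supremum over $x_0$.
\end{proof}

\section{Generalized-Hessian Plug-In Estimation}\label{sec:plugin}

Let $\widetilde f$ be a pilot kernel estimator with bandwidth $1/\log n$, whose kernel $\varphi_0$ is a smooth compactly supported probability density. Its Hessian cannot converge uniformly to a discontinuous $D^2f$. Its Hessian hulls do converge.

\begin{lemma}[\textbf{Estimation of Hessian hulls}]\label{lem:pilot}
Let $f\in\cD$, let $V$ be nonempty and open, and let $\eps>0$. For all small $\delta>0$, uniformly over $g\in\cN_\delta(f)$, the following hold with probability $1-O(n^{-1/2})$:
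\[
\|\widetilde f-g\|_\infty\le\eps,\qquad H_f(V)\subset H_{\widetilde f}(V)+\eps\B,\qquad H_{\widetilde f}(V)\subset H_f(V^\eps)+\eps\B .
\]
\end{lemma}
\begin{proof}
Put $\bar g=\E_g\widetilde f$, and let $\phi_n$ be the empirical characteristic function. By Fourier inversion, the uniform norms of $\widetilde f-\bar g$ and of its Hessian are at most
\[
C\int(1+|\omega|^2)\,|\cF\varphi_0(\omega/\log n)|\,|\phi_n(\omega)-\cF g(\omega)|\,d\omega .
\]
This variable has second moment $O(n^{-1}\log^{2d+4}n)$. Also, $\|\bar g-g\|_\infty=O(1/\log n)$. With the stated probability, therefore, $\|\widetilde f-g\|_\infty\le\delta$ and $\|D^2\widetilde f-D^2\bar g\|_\infty\le\delta$.

Let $\delta<\eps/2$. For $x\in V$ and large $n$, the matrix $D^2\bar g(x)$ is an average of matrices in $H_f(V^\eps)+\delta\B$. This proves the second inclusion. For the first, choose finitely many averages $\int\varphi_iD^2f$ that form an $\eps/2$-net of $H_f(V)$. Then
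\[
\Bigl\|\int\varphi_i(D^2\widetilde f-D^2f)\Bigr\|=\Bigl\|\int(\widetilde f-f)D^2\varphi_i\Bigr\|\le2\delta\int\|D^2\varphi_i\|,
\]
which is at most $\eps/2$ for small $\delta$.
\end{proof}

Fix a resolution $r\in(0,1)$. Partition $B_{1/r}$ into finitely many Borel cells of diameter at most $r$, and treat its complement as one further cell. Fix a lattice in $\Sy$ whose fundamental parallelepiped has diameter at most $r$. For each lattice polytope $P$ and each $\sigma\in\{r,2r,\ldots\}$, fix in advance a pair $(K,c)$ given by Corollary~\ref{cor:kernel} with $\cC=P$ and $\eps=r$.

\medskip
\noindent\fbox{\begin{minipage}{0.96\linewidth}
\textbf{Algorithm 1: The plug-in estimator $T^r$.} For each cell $Q$:
\begin{enumerate}[leftmargin=1.5em]
\item Let $P_Q$ be the convex hull of the lattice points within distance $2r$ of $H_{\widetilde f}(Q^r)$.
\item Let $\sigma_Q$ be the smallest multiple of $r$ that is at least $\kappa(\sup_Q\widetilde f+r)^{1/2}$.
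\item Take the pair $(K_Q,c_Q)$ assigned to $(P_Q,\sigma_Q)$.
\item For $x\in Q$, return $\widehat f_{K_Q}(x)-c_Qh^2$, truncated to $[0,\log n]$.
\end{enumerate}
\end{minipage}}
\medskip

The algorithm uses no information about $f$. For large $n$, truncation cannot increase the error. It also ensures that an event of probability $O(n^{-1/2})$ contributes $o(h^2)$ to the risk, because $h^{-2}\le n^{2/5}$.

\begin{theorem}[\textbf{Exact local minimax constant}]\label{thm:main}
For every $d\ge1$ and $f\in\cD$, we have $\lim_{r\downarrow0}\cR(T^r,f)=\Lambda(f)$. Consequently,
\[
\lim_{\delta\downarrow0}\limsup_{n\to\infty}\ \inf_{T_n}\sup_{g\in\cN_\delta(f)}
\Bigl(\frac n{\log n}\Bigr)^{2/(d+4)}\E_g\|T_n-g\|_\infty=\Lambda(f),
\]
and the same holds with $\liminf$ in place of $\limsup$. The constant is positive if and only if $\partial^2f(x)$ has nonempty interior for some $x$ with $f(x)>0$.
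\end{theorem}
\begin{proof}
The choice of lattice ensures that $H_{\widetilde f}(Q^r)+r\B\subset P_Q\subset H_{\widetilde f}(Q^r)+2r\B$. Apply Lemma~\ref{lem:pilot} to each $V=Q^r$, with $\eps=r/2$ and a small $\delta<r/2$. On the resulting event, for every cell $Q$,
\begin{gather*}
H_g(Q^{r/2})\subset H_f(Q^r)+\delta\B\subset P_Q\subset H_f(Q^{2r})+3r\B,\\
\kappa\bigl(\sup_Qg\bigr)^{1/2}\le\sigma_Q\le\kappa\bigl(\sup_Qf+2r\bigr)^{1/2}+r .
\end{gather*}
In particular, the selected kernels belong to a finite list that depends only on $f$ and $r$. Let $\xi_n$ be the sum, over this list, of the suprema in Lemma~\ref{lem:noise}(a). Then $\E_g\xi_n\to0$ uniformly in $g$.

For $x\in Q$ and large $n$, the function $u=h^{-2}g(x+h\,\cdot)$ belongs to $U(P_Q,R)$, where $R$ is the radius associated with $K_Q$. Hence
\[
h^{-2}|T_n^r(x)-g(x)|\le\Bigl|\int K_Qu-c_Q-u(0)\Bigr|+\sigma_Q\|K_Q\|_2+\xi_n
\le\sigma_Q^{4/(d+4)}\Phi(P_Q)+r+\xi_n .
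\]
The exceptional event is negligible, so
\[
\cR(T^r,f)\le r+\max_Q\Bigl\{\kappa\bigl(\sup_Qf+2r\bigr)^{1/2}+r\Bigr\}^{4/(d+4)}\Phi\bigl(H_f(Q^{2r})+3r\B\bigr).
\]
Consider maximizing cells along any sequence $r\downarrow0$. Along a subsequence, they either leave every compact set or shrink to a point $x$. In the first case, the factor in braces tends to zero and the other factor is at most $\Phi((L_f+3)\B)$. In the second case, upper semicontinuity of $\partial^2f$ and Proposition~\ref{prop:Phi}(a) bound the upper limit by $\{\kappa^2f(x)\}^{2/(d+4)}\Phi(\partial^2f(x))$.

Thus $\limsup_{r\downarrow0}\cR(T^r,f)\le\Lambda(f)$. Theorem~\ref{thm:lower} gives the reverse inequalities. The last assertion follows from Proposition~\ref{prop:Phi}(b).
\end{proof}

The same arguments give a multivariate counterpart of the second-order case of \cite{KN}. The constraint set need not be symmetric.

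\begin{corollary}[\textbf{Global minimax constant}]
Let $\cC\subset\Sy$ be compact and convex, with $0$ in its interior. Put $\cD(\cC)=\cD\cap U(\cC,\infty)$ and $S=\sup_{g\in\cD(\cC)}\|g\|_\infty$. Then
\[
h^{-2}\inf_{T_n}\sup_{g\in\cD(\cC)}\E_g\|T_n-g\|_\infty\to(\kappa^2S)^{2/(d+4)}\Phi(\cC).
\]
\end{corollary}
\begin{proof}
For the upper bound, take $(K,c)$ from Corollary~\ref{cor:kernel} with $\sigma=\kappa\sqrt S$, and apply Lemma~\ref{lem:noise}(a) to $\widehat f_K-ch^2$.

For the lower bound, choose $g\in\cD(\cC)$ with $g(0)$ close to $S$, and let $t<1$ be close to one. The density $f=t^dg(t\,\cdot)$ has Hessian in $\cC'=t^{d+2}\cC$. Repeat the proof of Theorem~\ref{thm:lower} at $x_0=0$, with $A\in\partial^2f(0)$ and with $\cC'$ as the set in Lemma~\ref{lem:glue}(a). For small $\delta$, the alternatives have Hessians in $\cC'+\delta\B\subset\cC$. Scaling gives $\Phi(\cC')=t^d\Phi(\cC)$, and the result follows.
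\end{proof}

\section{Adaptation}\label{sec:adapt}

When $\Lambda(f)=0$, the resolution parameter can be removed. Near each point of $\{f>0\}$, the Hessian nearly satisfies an unknown linear equation. The main observation is that one kernel can serve any two such equations at once.

\begin{theorem}[\textbf{One estimator for all degenerate generalized Hessians}]\label{thm:thin}
For each $d\ge1$, there is a sequence of estimators $T^\circ$ such that $\cR(T^\circ,f)=0$ for every $f\in\cD$ with $\Lambda(f)=0$. In particular, $\E_f\|T_n^\circ-f\|_\infty=o(h^2)$ for all these densities.
\end{theorem}
\begin{proof}
\emph{Step 1: Kernels for pairs of equations.} Fix an integer $L\ge1$ and $\eps>0$, and put $\sigma=\kappa_0\sup_{g\in\cD_L}\|g\|_\infty^{1/2}$. For $\Theta\in\Sy$ of norm one, let $W(\Theta,\eta,R)$ consist of the $u\in U(L\B,R)$ for which $\tr(\Theta D^2u)$ lies almost everywhere in some interval of length $\eta$. This set is symmetric and convex.

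We claim that for some large $R$, with $\eta=1/R$, and for all $\Theta,\Theta'$ of norm one,
\[
w\in W(\Theta,\eta,R)+W(\Theta',\eta,R),\quad\|w\|_{L^2(B_R)}\le\sigma\quad\Longrightarrow\quad w(0)\le\eps/4 .
\]
Otherwise take counterexamples $u_R+v_R$ with $R\to\infty$, and move the affine Taylor part of $v_R$ into $u_R$. As in Proposition~\ref{prop:Phi}(a), a subsequence converges, together with its two matrices. The limit $w=u+v$ belongs to $L^2$ and has $w(0)\ge\eps/4$, while $\tr(\Theta D^2u)$ and $\tr(\Theta'D^2v)$ are constant. Applying both differential operators gives
\[
(\omega^\top\Theta\omega)(\omega^\top\Theta'\omega)\,\cF w(\omega)=0 .
\]
Thus $w=0$, a contradiction.

Choose a finite set $\Theta_1,\ldots,\Theta_N$ of matrices of norm one, so fine that each $W(\Theta,\eta/2,R+1)$ lies in some $W_i:=W(\Theta_i,\eta,R+1)$. Lemma~\ref{lem:dual} and \eqref{eq:smooth} give $K_{ij}\in C_c^\infty(B_{R+1})$ with
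\begin{equation}\label{eq:pair}
\Bigl|\int K_{ij}u-u(0)\Bigr|+\sigma\|K_{ij}\|_2\le\eps/2\qquad\text{for all }u\in W_i\cup W_j .
\end{equation}

\emph{Step 2: An estimator of prescribed accuracy.} Choose an even probability density $K_0\in C_c^\infty$ with $L\int|y|^2K_0(y)\,dy\le\eps/2$. Then choose $\tau>0$ with $\kappa_0\|K_0\|_2\sqrt{3\tau}\le\eps/4$. Define
\[
T^{L,\eps}(x)=\begin{cases}\widehat f_{K_0}(x),&\widetilde f(x)\le2\tau,\\
\max_i\min_j\widehat f_{K_{ij}}(x),&\widetilde f(x)>2\tau .\end{cases}
\]
Suppose that $\Lambda(f)=0$ and $L_f<L$. We show that, for small $\delta$,
\begin{equation}\label{eq:acc}
\sup_{g\in\cN_\delta(f)}\Pr\nolimits_g\bigl(\|T^{L,\eps}-g\|_\infty>\eps h^2\bigr)=O(n^{-1/2}).
\end{equation}
Take $\delta<\min(\tau/2,L-L_f)$. Work on the event that $\|\widetilde f-g\|_\infty\le\tau/2$ and that Lemma~\ref{lem:noise}(b) holds with $\eps/2$ for $K_0$ and all the $K_{ij}$. If $\widetilde f(x)\le2\tau$, then $g(x)\le3\tau$, and the choice of $K_0$ and $\tau$ bounds the error by $\eps h^2$.

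Otherwise $x$ lies in the compact set $\{f\ge\tau\}$. For each point $y$ of this set, $\partial^2f(y)$ has empty interior. Hence there are $\Theta_y$ of norm one and $t_y>0$ such that $\tr(\Theta_yA)$ varies by at most $\eta/4$ over $A\in H_f(B(y,3t_y))$. Cover $\{f\ge\tau\}$ by finitely many balls $B(y,t_y)$. For small $\delta$ and large $n$, uniformly in $x$ and $g$, it follows that $h^{-2}g(x+h\,\cdot)\in W_k$ for some index $k$.

By \eqref{eq:pair}, all entries in row $k$ and column $k$ of the array $(\widehat f_{K_{ij}}(x))$ are within $\eps h^2$ of $g(x)$. Since
\[
\min_j\widehat f_{K_{kj}}(x)\le\max_i\min_j\widehat f_{K_{ij}}(x)\le\max_i\widehat f_{K_{ik}}(x),
\]
this proves \eqref{eq:acc}.

\emph{Step 3: Removal of $L$ and $\eps$.} Put $\widehat L=\lceil L_{\widetilde f}\rceil+1$ and $S_k=T^{\widehat L,2^{-k}}$. Let $\widehat k$ be the largest $k\le n$ such that
\[
\|S_j-S_{j+1}\|_\infty\le2^{1-j}h^2\qquad\text{for all }1\le j<k .
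\]
Let $T_n^\circ$ be $S_{\widehat k}$, truncated to $[0,\log n]$.

Fix $k$. Lemma~\ref{lem:pilot} with $V=\R^d$ gives $L_f<\widehat L\le L_f+3$ with probability $1-O(n^{-1/2})$. Apply \eqref{eq:acc} to these finitely many values of $L$ and to $\eps=2^{-1},\ldots,2^{-k}$. For small $\delta$, with probability $1-O(n^{-1/2})$, we have $\|S_j-g\|_\infty\le2^{-j}h^2$ for all $j\le k$. Then $\widehat k\ge k$, and
\[
\|S_{\widehat k}-g\|_\infty\le2^{-k}h^2+\sum_{j\ge k}2^{1-j}h^2=5\cdot2^{-k}h^2 .
\]
Hence $\cR(T^\circ,f)\le5\cdot2^{-k}$ for every $k$.
\end{proof}

For positive constants, the iterated limit in Theorem~\ref{thm:main} cannot in general be avoided.

\begin{proposition}[\textbf{No exact adaptation on the line}]\label{prop:noadapt}
Let $d=1$, and suppose that $\E_g\|T_n-g\|_\infty=o(h^2)$ for every $g\in\cD\cap C^2$. If $f\in\cD$ is $C^2$ away from one point, then $\cR(T,f)\ge1.04\,\Lambda(f)$. Consequently, no $T$ satisfies $\cR(T,f)=\Lambda(f)$ for all $f\in\cD$.
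\end{proposition}
\begin{proof}
Assume that $\Lambda(f)>0$. At the exceptional point $x_0$, write $\partial^2f(x_0)=[a-\ell,a+\ell]$. Let $w_0$ be the even $C^{1,1}$ function with $w_0(0)=1$ whose second derivative is $-3/2$ for $|x|<1/\sqrt3$, is $1/2$ for $1/\sqrt3<|x|<4/\sqrt3$, and is zero elsewhere. It has compact support, and $\|w_0\|_2^2=71/(30\sqrt3)$. Hence $\|w_0\|_2^{-4/5}>0.8826>1.04\,c_F$.

Take $p<f(x_0)$ close to $f(x_0)$. Apply Lemma~\ref{lem:glue}(b) with $A=a+\ell/2$ and small $\delta$. This gives $f_1\in C^2$ with $f_1>p$ on $V$. Rescale $w_0$ to $\ell t^2w_0(\cdot/t)$, and correct its integral as in Lemma~\ref{lem:glue}(a). We obtain a compactly supported $w$ with
\[
\int w=0,\qquad\|w\|_2^2<\kappa^2p,\qquad w(0)\ge1.04\,\Lambda(f),\qquad A+w''\in\partial^2f(x_0)+\tfrac\delta2\B .
\]
There are $m\asymp h^{-1}$ densities $g_j=f_1+h^2w((\cdot-x_j)/h)$ in $\cN_\delta(f)$ whose perturbations have disjoint supports. Let $P_j$ be the law of the sample under $g_j$, let $P_0$ be its law under $f_1$, and put $Y_j=dP_j/dP_0$.

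Choose $\gamma$ with $\|w\|_2^2/(2p)<\gamma<\kappa^2/2$. Under $P_j$, the variable $\log Y_j$ has mean at most $(1+o(1))\|w\|_2^2\log n/(2p)$ and variance $O(\log n)$. So $P_j(Y_j>n^\gamma)\to0$ uniformly in $j$. Since $\E_0Y_jY_k=1$ for $j\ne k$, the variable $\bar Y=m^{-1}\sum_jY_j1_{\{Y_j\le n^\gamma\}}$ satisfies $\E_0\bar Y^2\le1+n^\gamma/m\le2$ for large $n$.

For $\eps>0$, the event $E=\{\|T_n-f_1\|_\infty>\eps h^2\}$ has $P_0(E)\to0$ by assumption. Therefore
\[
\frac1m\sum_jP_j(E)\le o(1)+\{2P_0(E)\}^{1/2}\to0 .
\]
Outside $E$, we have $\|T_n-g_j\|_\infty\ge(w(0)-\eps)h^2$. This proves the first assertion. The second follows because $\Lambda$ vanishes on $\cD\cap C^2$ and is positive at the kinked Gaussian density of Example~\ref{ex:line}.
\end{proof}

\section{Examples}\label{sec:ex}

\begin{example}[\textbf{Curvature jumps on the line}]\label{ex:line}
For $d=1$, Proposition~\ref{prop:Phi}(c) gives
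\[
\Lambda(f)=c_F\sup_x\Bigl\{\frac2{25}f(x)^2\diam\partial^2f(x)\Bigr\}^{1/5}.
\]
The minimax constant depends on the width of $\partial^2f(x)$, whereas $\Gamma(K,f)$ depends on its largest absolute value. Consider the density $\phi(x)\{1+\eps x|x|/(1+x^2)\}$ of \cite[Example~9.1]{KL}, where $\phi$ is the standard normal density and $0<|\eps|<1$. It is $C^2$ away from zero, where its curvature jumps by $4|\eps|\phi(0)$. Hence $\Lambda(f)=c_F\{8|\eps|\phi(0)^3/25\}^{1/5}$.
\end{example}

\begin{example}[\textbf{Piecewise smooth densities}]
Let $f\in\cD$. Suppose that every point has a neighborhood on which $f(y)\in\{f_1(y),\ldots,f_k(y)\}$ for some $C^2$ functions $f_i$, with $k\le d(d+1)/2$. Almost everywhere on $\{f=f_i\}$ we have $D^2f=D^2f_i$. By Lemma~\ref{lem:hull}, $\partial^2f(x)$ lies in the convex hull of $k$ matrices, which has empty interior. Thus $\Lambda(f)=0$. For $d\ge2$, this covers every density in $\cD$ with two such regimes, whatever the shape of the interface.
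\end{example}

\begin{example}[\textbf{Intersecting thresholds}]
Let $a_1,\ldots,a_k$ be nonzero and pairwise nonparallel, and let
\[
f(x)\propto\exp\Bigl\{-\frac{|x|^2}2-\sum_{j=1}^k(a_j^\top x)_+^2\Bigr\}.
\]
The Hessian is the sum of a continuous function and $-2f(x)\sum_j1_{\{a_j^\top x>0\}}a_ja_j^\top$. Each $\partial^2f(x)$ therefore lies in a translate of the span of the matrices $a_ja_j^\top$. At zero, all these jumps occur as differences of elements of $\partial^2f(0)$. Hence $\Lambda(f)>0$ if and only if the matrices $a_ja_j^\top$ span $\Sy$. In the plane, two crossing thresholds cost nothing at the scale $h^2$, while three concurrent thresholds have a positive cost.
\end{example}

\section{Discussion}\label{sec:disc}

The two second derivatives of a $C^{1,1}$ density govern different losses. The weak Hessian gives the integrated risk of a kernel estimator \cite{KL}. The generalized Hessian gives the uniform risk of an averaging kernel and the local minimax uniform risk over all estimators.

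The constant $\Lambda(f)$ refers to graph neighborhoods. These allow many small kinks near a kink of $f$, so the lower bound does not apply to models that fix the number of kinks. Our kernels are obtained by convex duality, and we have not studied their computation. Two questions remain open here for $d\ge2$: the explicit evaluation of $\Phi$, and whether Proposition~\ref{prop:noadapt} has an analogue.

\begin{thebibliography}{99}
\bibitem{Bertin} K. Bertin. Asymptotically exact minimax estimation in sup-norm for anisotropic H\"older classes. \emph{Bernoulli} 10 (2004), 873--888.
\bibitem{CL} T. T. Cai and M. G. Low. Minimax estimation of linear functionals over nonconvex parameter spaces. \emph{Ann. Statist.} 32 (2004), 552--576.
\bibitem{Clarke} F. H. Clarke. \emph{Optimization and Nonsmooth Analysis}. SIAM, 1990.
\bibitem{CR} B. J. Cole and T. J. Ransford. Subharmonicity without upper semicontinuity. \emph{J. Funct. Anal.} 147 (1997), 420--442.
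\bibitem{DonSup} D. L. Donoho. Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. \emph{Probab. Theory Related Fields} 99 (1994), 145--170.
\bibitem{DonRec} D. L. Donoho. Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22 (1994), 238--270.
\bibitem{ENW} Y. M. Ermoliev, V. I. Norkin and R. J.-B. Wets. The minimization of semicontinuous functions: mollifier subgradients. \emph{SIAM J. Control Optim.} 33 (1995), 149--167.
\bibitem{GG} E. Gin\'e and A. Guillou. Rates of strong uniform consistency for multivariate kernel density estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 38 (2002), 907--921.
\bibitem{GL} A. Goldenshluger and O. Lepski. Structural adaptation via $L_p$-norm oracle inequalities. \emph{Probab. Theory Related Fields} 143 (2009), 41--71.
\bibitem{HSN} J.-B. Hiriart-Urruty, J.-J. Strodiot and V. H. Nguyen. Generalized Hessian matrix and second-order optimality conditions for problems with $C^{1,1}$ data. \emph{Appl. Math. Optim.} 11 (1984), 43--56.
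\bibitem{JN} A. Juditsky and A. Nemirovski. Near-optimal recovery of linear and $N$-convex functions on unions of convex sets. \emph{Inf. Inference} 9 (2020), 423--453.
\bibitem{KL} A. Kabgani and E. Lotfian. Weak-curvature AMISE and plug-in bandwidth selection for kernel density estimation. arXiv:2605.20550, 2026.
\bibitem{Kor} A. P. Korostelev. An asymptotically minimax regression estimator in the uniform norm up to exact constant. \emph{Theory Probab. Appl.} 38 (1993), 737--743.
\bibitem{KN} A. Korostelev and M. Nussbaum. The asymptotic minimax constant for sup-norm loss in nonparametric density estimation. \emph{Bernoulli} 5 (1999), 1099--1118.
\bibitem{Leonov} S. L. Leonov. On the solution of an optimal recovery problem and its applications in nonparametric regression. \emph{Math. Methods Statist.} 6 (1997), 476--490.
\bibitem{Lepski} O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35 (1990), 454--466.
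\bibitem{Stute} W. Stute. A law of the logarithm for kernel density estimators. \emph{Ann. Probab.} 10 (1982), 414--422.
\end{thebibliography}

\end{document}
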